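# Optimal Time Complexity of Parallel Stochastic Optimization for Quadratic and Nearly Quadratic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For one worker, and for $n$ equally fast workers, quadratics are the hardest smooth convex functions. We show that this fails when the workers have different speeds. In the fixed computation model, we determine the minimax time complexity of stochastic convex quadratic optimization up to universal constants, for all worker speeds and over all randomized algorithms. It can be $\Theta(\sqrt n)$ times smaller than the complexity of Accelerated Rennala SGD, which is optimal for general smooth convex functions. It can also be polynomially larger than the graph oracle lower bound. The optimal method splits its own trajectory into frequency bands and gives the low frequencies to the slow workers. We also determine the complexity for every bound on the variation of the Hessian, which connects the quadratic and the general case.

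## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and $L$-smooth and has a minimizer $x^*$ with $\|x^*\|\le R$. The goal is a point $\widehat x$ with $\mathbb E f(\widehat x)-f^*\le\varepsilon$. We work in the fixed computation model analyzed by Tyurin and Richtárik (2023):

- (i) there are $n$ workers, and each can sample unbiased stochastic gradients of $f$ with noise level $\sigma$ (see Definition 3.2);
- (ii) one sample takes worker $i$ exactly $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$.

Three quantities appear throughout:
$$K:=\frac{\sqrt L R}{\sqrt\varepsilon},\qquad W:=\frac{\sigma^2R^2}{\varepsilon^2},\qquad r(s):=\sum_{i:\,\tau_i\le s}\frac1{\tau_i}.$$
Here $K$ is the required number of sequential steps and $W$ is the required number of samples. The function $r(s)$ is the total speed of the workers that answer within $s$ seconds.

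### 1.1 Classical theory

With one worker, the optimal time is $\Theta(\tau_1(K+W))$ (Nemirovski and Yudin, 1983; Lan, 2012). With $n$ equally fast workers, it is $\Theta(\tau_1(K+W/n))$ (Cotter et al., 2011; Woodworth et al., 2018). In both cases each term is already necessary for quadratics, so an algorithm gains nothing from knowing that $f$ is quadratic.

### 1.2 Workers of different speeds

**Graph oracle bound.** Counting sequential steps and samples separately, as in Woodworth et al. (2018), gives a lower bound of order
$$T_{\rm graph}:=\tau_1K+\inf\{t: t\,r(t)\ge W\}.$$

**Accelerated Rennala SGD.** Tyurin and Richtárik (2023, Appendix B) showed that this bound is not tight. For smooth convex functions and zero-respecting algorithms, the optimal time is of order
$$T_{\rm Ren}(K,W):=\min_{m\in[n]}\Big(\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}(mK+W).\tag{1}$$
Their method discards every stale gradient. A worker that is slower than one iteration therefore contributes nothing.

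The function behind their lower bound is a smoothed maximum, which is far from quadratic. Their synthetic experiments, on the other hand, minimize a quadratic.

## 2 Problem and Contribution

We ask whether quadratics remain the worst case when speeds differ, and if not, what their time complexity is. The answer is in general neither $T_{\rm graph}$ nor $T_{\rm Ren}$. It is
$$T_{\rm quad}(K,W):=\min\Big\{t\ge\tau_1K\ :\ t^4\ge W\int_{t/K}^{t}\frac{s^2}{r(s)}\,ds\Big\}.\tag{2}$$

- (i) **Lower bound.** In Section 4 we prove a lower bound for all randomized algorithms. The hard quadratic couples coordinates at all dyadic distances, and the oracle reveals long-range couplings less often than short-range ones.
- (ii) **Optimal method.** In Section 5 we give a method, Multiband SGD, that matches the lower bound with no logarithmic loss.
- (iii) **Nearly quadratic functions.** If the Hessian varies by at most $\delta$, the optimal time is
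$$\Theta\big(T_{\rm quad}(K,W)+T_{\rm Ren}(K_\delta,W)\big),\qquad K_\delta:=\max\{1,\sqrt\delta R/\sqrt\varepsilon\}.$$
So the cost (1) is governed by $\delta$ rather than $L$. The case $\delta=L$ recovers (1).

**Table 1.** Time complexities for $\tau_i=i^\alpha$, sufficiently large $n$, and $W\ge K\ge2$. Constants depend only on $\alpha$.

| | $0<\alpha<1/4$ | $\alpha=1/4$ | $1/4<\alpha<1$ |
|---|---|---|---|
| Smooth convex functions, optimal | $K^{1-\alpha}W^\alpha$ | $K^{3/4}W^{1/4}$ | $K^{1-\alpha}W^\alpha$ |
| **Quadratics, optimal (Theorem 5.3)** | $K+K^{1-4\alpha}W^\alpha$ | $K+(W\log K)^{1/4}$ | $K+W^\alpha$ |
| Graph oracle lower bound | $K+W^\alpha$ | $K+W^{1/4}$ | $K+W^\alpha$ |

## 3 Functions, Oracles and Algorithms

**Definition 3.1 (Function class $\mathcal F_{R,L,\delta}$).** Let $0\le\delta\le L$. The class contains, in every dimension, the convex $L$-smooth functions $f$ that have a minimizer of norm at most $R$ and satisfy
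$$\|\nabla f(x)-\nabla f(y)-\mathbf A(x-y)\|\le\delta\|x-y\|\qquad\forall x,y$$
for some symmetric matrix $0\preceq\mathbf A\preceq L\mathbf I$.

The algorithm does not know $\mathbf A$. The value $\delta=0$ gives the quadratics. The value $\delta=L$ imposes no restriction, since one can take $\mathbf A=0$.

**Definition 3.2 (Oracle class $\mathcal O_{\sigma,\nu}$).** Let $0<\nu\le\sigma/R$. A query at $x$ returns $\widehat\nabla f(x;\xi)$, with a fresh independent sample $\xi$, where
$$\mathbb E\,\widehat\nabla f(x;\xi)=\nabla f(x),\qquad \mathbb E\|\widehat\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2+\nu^2\|x\|^2 .$$

Section 2 refers to $\nu=\sigma/R$. For quadratics, this is equivalent up to constants to the convex oracle class of Tyurin and Richtárik (2023), where the variance is at most $\sigma^2$ on the ball of radius $R$. Indeed, if $\|x\|=R$ and $\kappa>1$, then
$$\tfrac{1+\kappa}2\widehat\nabla f(x;\xi)+\tfrac{1-\kappa}2\widehat\nabla f(-x;\xi')$$
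is unbiased for $\nabla f(\kappa x)$ and has variance at most $\sigma^2(1+\kappa^2)/2$. Small values of $\nu$ approximate a variance bound that is uniform over $\mathbb R^d$.

**Definition 3.3 (Algorithms and complexity).** We use the time multiple oracles protocol of Tyurin and Richtárik (2023). At any moment, an algorithm may send any point to an idle worker $i$. It can collect the answer $\tau_i$ or more seconds later, after which the worker is idle again. Its decisions may depend on all collected answers and on a random seed.

The complexity $\mathfrak m_{\rm time}$ is the infimum of the times $t$ for which some algorithm outputs, at time $t$, a point with $\mathbb Ef(\widehat x)-f^*\le\varepsilon$ for every $f\in\mathcal F_{R,L,\delta}$ and every oracle in $\mathcal O_{\sigma,\nu}$.

The algorithms need not be zero-respecting. The letters $c,c',C,C_0,C_1,\dots$ denote positive universal constants, except that $C_j$ with a level index $j$ denotes a filter defined in Section 5.2. The value of $C$ may change from line to line.

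## 4 Lower Bound

For $\tau_1\le h\le t$, let $V(h,t):=\int_h^t s^2/r(s)\,ds$. For $t\ge\tau_1$, define
$$\mathcal Q(t):=\min_{\tau_1\le h\le t}\frac{R^2}{t^2}\Big(Lh^2+\nu\sqrt{V(h,t)}\Big),\qquad 
\mathcal G(t):=\min_{\tau_1\le h\le t}\Big(\frac{\delta R^2h^2}{t^2}+\frac{\sigma R}{\sqrt{t\,r(h)}}\Big),$$
$$\mathcal E(t):=\min\{LR^2,\ \mathcal Q(t)+\mathcal G(t)\}.$$

**Theorem 4.1.** *For every $t\ge\tau_1$ and every randomized algorithm, there are $f\in\mathcal F_{R,L,\delta}$ and an oracle in $\mathcal O_{\sigma,\nu}$ for which the output at time $t$ satisfies $\mathbb Ef(\widehat x)-f^*\ge c\,\mathcal E(t)$.*

The proof is in Appendix A. The usual construction hides the next coordinate of a chain behind a Bernoulli variable. This is expensive for a quadratic, because the algorithm can magnify a hidden coupling by rescaling its query. Only weak couplings can be hidden cheaply. We therefore use weak couplings between distant coordinates, and we use all distances at once.

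### 4.1 Related work

Bernoulli masking comes from Arjevani et al. (2023) and was applied to time complexity by Tyurin and Richtárik (2023). Our instance for the term $\mathcal G$ is a variant of their convex instance, which builds on Woodworth et al. (2018). Random rotations are a standard way to handle general algorithms (Woodworth and Srebro, 2016). For quadratics with exact oracles, randomized lower bounds appear in Simchowitz (2018), Braverman et al. (2020) and, for parallel batches, Novoselov et al. (2026).

Quadratics are known to be easier in a different model, where *equally fast* workers communicate intermittently (Woodworth et al., 2020, 2021). There the graph oracle bound is attained. Bullins et al. (2021) use this fact inside a Newton method. Sadchikov et al. (2024) analyze Local SGD under a condition close to Definition 3.1.

Arjevani et al. (2020) analyze SGD on quadratics with a single fixed delay, using generating functions. Gürbüzbalaban et al. (2026) study acceleration under delay, and show that the delayed heavy-ball and Nesterov methods lose it on quadratics. To our knowledge, $T_{\rm graph}$ and $T_{\rm Ren}$ were the best bounds available for quadratics under arbitrary speeds.

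## 5 Minimax Optimal Method

The method has an accelerated outer loop in the style of Monteiro and Svaiter (2013); see also Kovalev et al. (2022). Each outer iteration solves a linear system with the matrix $\mathbf M:=\mathbf A+\mu\mathbf I$. The solver is the new part.

It uses the fact that multiplication by $\mathbf M$ commutes with filtering in time. We split the sequence of iterates into fast and slow components, multiply each component on different workers, and add the results. A slow component can be extrapolated across a long delay, so it can be given to slow workers.

### 5.1 Products and levels

Let $\varrho:=\sigma/\nu$. For $y\ne0$, two oracle calls give the *product*
$$\frac{\|y\|}{2\varrho}\Big(\widehat\nabla f\big(\tfrac{\varrho y}{\|y\|};\xi\big)-\widehat\nabla f\big(-\tfrac{\varrho y}{\|y\|};\xi'\big)\Big)+\mu y.\tag{3}$$
For $y=0$ the product is $0$. Its mean is within $\delta\|y\|$ of $\mathbf My$, and its variance is at most $\nu^2\|y\|^2$.

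The solver has a parameter $h\ge\tau_1$ and a time budget $\theta\ge32h$. Let $N\ge2$ be the largest power of two with $16Nh\le\theta$. The solver makes $4N$ steps of $4h$ seconds each.

Put $\theta_0:=2h$. Let $\theta_{j+1}$ be the smallest number of the form $2^k\theta_0$ with $r(\theta_{j+1})\ge2r(\theta_j)$, or $\infty$ if there is none. Let $J$ be the last index with $\theta_J<N\theta_0$, and set
$$\ell_0:=0,\qquad \ell_j:=\theta_j/\theta_0\quad(1\le j\le J),\qquad \ell_{J+1}:=N .$$

- *Level $0$* consists of the workers with $\tau_i\le\theta_0$. It receives one input per step and processes it during that step.
- *Level $j\ge1$* consists of the workers with $\theta_{j-1}<\tau_i\le\theta_j$. It collects one input per step for a block of $\ell_j$ steps, and processes these inputs during the next block.

For each input, level $j$ returns the average of $S_j$ independent products. We can take
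$$S_j\ge h\,r(\theta_j)/4.\tag{4}$$
To see this, note that a worker of level $j$ computes $\lfloor\theta_j/\tau_i\rfloor\ge\theta_j/(2\tau_i)$ products in $2\theta_j$ seconds. This gives (4) for $j=0$. For $j\ge1$, the level has total speed at least $r(\theta_j)/2$. It therefore computes at least $h\,r(\theta_j)/2\ge1$ products per input, and rounding down loses at most a factor of two.

### 5.2 The solver and the outer loop

We identify a sequence $(x_k)_{k\ge0}$ with the series $X=\sum_kx_kz^k$, and write $[z^k]X=x_k$. Multiplication by a power series is then a causal linear filter. Put $w:=1-z$ and
$$E_j:=\frac1{1+\ell_jw}\ \ (0\le j\le J),\qquad E_{J+1}:=0,\qquad D_j:=1-E_j,\qquad H_j:=(1-z^{2\ell_j}E_j)^3 .$$
Thus $E_j$ is an exponential moving average. The input and output filters of level $j$ are
$$F_j:=E_jD_{j+1},\qquad C_j:=\frac{H_{j+1}-H_j}{F_j}.$$
Since $H_0=0$ and $H_{J+1}=1$, we have $\sum_{j=0}^JC_jF_j=1$. Finally, let
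$$\Gamma:=\sum_{j=0}^J\frac{\nu^2\ell_{j+1}^3}{S_j},\qquad \eta_j:=\frac{\nu^2\ell_{j+1}^3}{S_j\Gamma},\qquad m:=1+\sum_{j=0}^{J-1}\eta_jE_{j+1},\qquad \Phi:=\Big(\frac{1-z^N}{Nw}\Big)^4 .$$

> **Method 1 (Multiband solver for $\mathbf Mx=b$).** Input: $b,\mu,h,\theta$ and $\lambda>0$. Set $\gamma:=1/(\lambda N^2)$ and $x_0:=0$.
>
> For $k=0,\dots,4N-1$:
> 1. For each $j$, give level $j$ the input $y_{j,k}:=[z^k]F_jX$. Let $Y_j$ be the series whose $k$th coefficient is the answer to $y_{j,k}$.
> 2. At the end of the step, compute $x_{k+1}$ from
> $$m\,w^2X=\gamma(1-w^2)\Big(\frac bw-\sum_{j=0}^JC_jY_j\Big).\tag{5}$$
>
> Output $\bar x:=[z^{4N}]\,\Phi\,(1-w^2)X$.

The method uses only answers that have already arrived. The filter $F_j$ has no zero in the open unit disk, and $z^{2\ell_j}$ divides $H_{j+1}-H_j$. So $C_j$ is analytic in that disk and divisible by $z^{2\ell_j}$. Also $1-w^2=z(2-z)$. Hence $x_{k+1}$ uses the answers of level $j$ only for the inputs of steps up to $k-2\ell_j$.

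With a single level, (5) is Nesterov's method with momentum one. The factor $m$ adds friction at several time scales, in the spirit of aggregated momentum (Lucas et al., 2019). We make the friction in each band proportional to the noise in that band. This is the fluctuation–dissipation principle of statistical physics (Kubo, 1966).

> **Method 2 (Multiband SGD).** Input: $t\ge\tau_1$. If $\mathcal E(t)=LR^2$, output $0$. Otherwise, let $h$ attain the minimum in $\mathcal Q(t)$ and let $\theta$ attain the minimum in $\mathcal G(t)$. Set $\bar K:=\lfloor t/\theta\rfloor$, $S:=\sum_i\lfloor\theta/\tau_i\rfloor$ and
> $$\mu:=\max\Big\{C_\star\Big(\delta+\frac{Lh^2+\nu\sqrt{V(h,t)}}{\theta^2}\Big),\ \frac{4\bar K^{3/2}\sigma}{R\sqrt S}\Big\},$$
> where $C_\star$ is a universal constant. Let $a_k:=k/(2\mu)$, $A_k:=a_1+\dots+a_k$ and $x^0=u^0=0$.
>
> For $k=1,\dots,\bar K$:
> 1. Set $y^k:=(A_{k-1}x^{k-1}+a_ku^{k-1})/A_k$. Let $g^k$ be the average of $S$ stochastic gradients at $y^k$.
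> 2. Solve $\mathbf Mv=-g^k$ approximately by Method 1, or take $v=-g^k/\mu$ if $h/\theta$ is not small (see Appendix B.2). Call the result $v^k$, and set $x^k:=y^k+v^k$.
> 3. Let $\widetilde g^k$ be the average of $S$ stochastic gradients at $x^k$. Let $u^k$ be the projection of $u^{k-1}-a_k\widetilde g^k$ onto the ball of radius $R$.
>
> Output $x^{\bar K}$.

### 5.3 Analysis of Multiband SGD

**Theorem 5.1.** *There are universal constants $C'$ and $C''$ with the following property. Let $h\ge\tau_1$, $\theta\ge32h$, $\mu>0$ and*
$$\lambda\ge C'\Big(\delta+\frac{(L+\mu)h^2+\nu\sqrt{V(h,\theta)}}{\theta^2}\Big).\tag{6}$$
*Then Method 1 stops within $\theta$ seconds, and $\mathbb E\|\mathbf M\bar x-b\|^2\le C''\lambda^2\|\mathbf M^{-1}b\|^2$.*

**Theorem 5.2.** *For every $t\ge\tau_1$, every $f\in\mathcal F_{R,L,\delta}$ and every oracle in $\mathcal O_{\sigma,\nu}$, Method 2 stops within $3t$ seconds, and its output satisfies $\mathbb Ef(\widehat x)-f^*\le C\,\mathcal E(t)$.*

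Combining Theorems 4.1 and 5.2 gives the main result.

**Theorem 5.3.** *For all worker speeds and all $0<\varepsilon\le c'LR^2$,*
$$\mathfrak m_{\rm time}=\Theta\Big(T_{\rm quad}\big(K,\ \nu^2R^4/\varepsilon^2\big)+T_{\rm Ren}(K_\delta,W)\Big),$$
*with universal constants. In particular, if $\delta=0$ and $\nu=\sigma/R$, then $\mathfrak m_{\rm time}=\Theta(T_{\rm quad}(K,W))$.*

The proofs are in Appendices B and C.

### 5.4 Discussion

**What changes for quadratics.** If we replace $r(s)$ by $r(t/K)$ in (2), we obtain $T_{\rm Ren}$ up to constants. For general functions, only the workers that answer within one iteration count. For quadratics, a worker counts at every time scale longer than its own delay.

**The largest gain is $\Theta(\sqrt n)$.** Take $\tau_1=1$, $\tau_2=\dots=\tau_n=\sqrt n$, $K=n$ and $W=n^{3/2}$. Then $T_{\rm Ren}=\Theta(n^{3/2})$ and $T_{\rm quad}=\Theta(n)$. No larger gain is possible. Comparing $m=1$ and $m=n$ in (1) gives
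$$T_{\rm Ren}\le(1+\sqrt n)\big(\tau_1K+W/r(\tau_n)\big)=O(\sqrt n\,T_{\rm quad}).$$

**The graph oracle bound.** Tyurin and Richtárik (2023, Appendix M.1) take $\tau_i=\sqrt i$ and $W=K\sqrt n$ to show that this bound can be loose by a factor $n^{1/4}$. In the same example with $K\ge\sqrt n$, we have $T_{\rm quad}=\Theta(K)$, so the bound is tight for quadratics. This is not always so. For $\tau_i=i^{1/8}$, $W=K^8$ and large $n$, the quantities $T_{\rm graph}$, $T_{\rm quad}$ and $T_{\rm Ren}$ have orders $K$, $K^{3/2}$ and $K^{15/8}$.

**Uniformly bounded variance.** As $\nu\to0$, the complexity becomes $\Theta(\tau_1K+T_{\rm Ren}(K_\delta,W))$. The smoothness constant $L$ is then paid only at the speed of the fastest worker.

## 6 Future Work

Multiband SGD needs the times $\tau_i$ and the parameters of the classes, and we have not optimized its constants. An adaptive version would be useful. The lower bound requires $\nu>0$ and a dimension that we do not quantify. The complexity in moderate dimension remains open.

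## A Proofs for the Lower Bound

Fix $t\ge\tau_1$. Workers with $\tau_i>t$ affect neither the output at time $t$ nor $\mathcal E(t)$, so we remove them.

### A.1 Layered instances

Give each coordinate of $\mathbb R^d$ a positive integer *depth*. Let $\Pi_q$ be the projection onto the coordinates of depth at most $q$. A function $\phi$ has *reach* $m$ if, for every integer $q\ge0$,
$$x=\Pi_qx\quad\Longrightarrow\quad\nabla\phi(x)=\Pi_{q+m}\nabla\phi(x).$$

**Lemma A.1.** *Let $\phi=\sum_j\phi_j\in\mathcal F_{R,L,\delta}$ be a finite sum with $\min\phi=0$. Suppose that each $\phi_j$ has a Lipschitz gradient and reach $m_j$. Let $p_j\in(0,1]$, $h>0$ and $\Delta>0$ satisfy:*

- *(a) $\sum_j(1/p_j-1)\|\nabla\phi_j(x)\|^2\le(\sigma^2+\nu^2\|x\|^2)/2$ for all $x$;*
- *(b) $\sum_jp_j\,m_jh\,r(m_jh)\le1$;*
- *(c) $\phi(x)\ge\Delta$ whenever $x=\Pi_{3t/h}x$.*

*Then every randomized algorithm has expected error at least $\Delta/5$ at time $t$, for some $f\in\mathcal F_{R,L,\delta}$ and some oracle in $\mathcal O_{\sigma,\nu}$.*

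We prove the lemma in Appendix A.3.

### A.2 Proof of Theorem 4.1

It suffices to apply Lemma A.1 once with $\Delta\ge c\,\mathcal Q(t)$ and once with $\Delta\ge c\min\{LR^2,\mathcal G(t)\}$.

**(Step 1: the multiscale quadratic.)** Let $h_*$ be the smallest number in $[\tau_1,t]$ with $Lh_*^2\ge\nu\sqrt{V(h_*,t)}$. It exists because $V(t,t)=0$. By definition,
$$\mathcal Q(t)\le2LR^2h_*^2/t^2 .$$
Choose the integer $J\ge1$ so that $h:=2^{-J}t$ satisfies $2h\in[h_*/2,h_*)$. For $j\in[J]$, put $m_j:=2^j$ and $s_j:=m_jh$.

Arrange $d:=8\cdot2^J$ coordinates on a cycle, and give coordinate $i$ the depth $\min\{i,d+1-i\}$. Let $\Psi_j$ be the circulant matrix of the Haar filter $\frac1{m_j}(1,\dots,1,-1,\dots,-1)$ of length $m_j$. For weights $\beta_j$ chosen in Step 2, define
$$x_i^*:=\frac{R\,i}{d^{3/2}},\qquad \phi_j(x):=\frac{\beta_j}2\|\Psi_j(x-x^*)\|^2 .$$
Then $\|x^*\|\le R$ and $\phi(x^*)=0$. We need three properties.

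*Near orthogonality.* Let $\psi_j(\omega)$ be the Fourier symbol of $\Psi_j$, and let $\chi_j(\omega)$ be the symbol of the average over $2^j$ consecutive coordinates. These two symbols equal $\chi_{j-1}(1\mp e^{\mathrm i2^{j-1}\omega})/2$. Hence $|\psi_j|^2=|\chi_{j-1}|^2-|\chi_j|^2$, and so $\sum_j|\psi_j|^2\le1$. Therefore
$$\sum_j\Psi_j^\top\Psi_j\preceq\mathbf I,\qquad\sum_j(\Psi_j^\top\Psi_j)^2\preceq\mathbf I.\tag{7}$$

*Reach.* The matrix $\Psi_j^\top\Psi_j$ couples only coordinates at cyclic distance less than $m_j$. Suppose that coordinate $i$ has depth at least $m_j$. Then $x^*$ is affine on all windows of length $m_j$ that contain $i$, so these windows have the same Haar coefficient. The filter sums to zero, and thus $(\Psi_j^\top\Psi_jx^*)_i=0$. It follows that $\phi_j$ has reach $m_j$.

*Gap.* If $x=\Pi_{3t/h}x$, then $x_i=0$ for $3\cdot2^J<i\le5\cdot2^J$. This interval contains at least $2^J$ windows of each length $m_j$. On each of them, the Haar coefficient of $x-x^*$ has absolute value $Rm_j/(4d^{3/2})$. Hence
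$$\phi(x)\ge2^{-14}\frac{R^2}{t^2}\sum_j\beta_js_j^2.\tag{8}$$

**(Step 2: weights and probabilities.)** If $s_1<\tau_1$, keep only the term $j=1$, with $\beta_1:=L/4$ and $p_1:=1$. Condition (a) is trivial, and (b) holds because $r(s_1)=0$.

If $s_1\ge\tau_1$, put
$$\Sigma:=\sum_{j=1}^J\frac{s_j^3}{r(s_j)},\qquad\beta_j:=\frac{Ls_1^2}{4\Sigma}\cdot\frac{s_j}{r(s_j)},\qquad p_j:=\frac{4\beta_j^2}{\nu^2}.$$
Since $s_1<h_*$, we have $L^2s_1^4<\nu^2V(s_1,t)\le\frac73\nu^2\Sigma$. Thus
$$\sum_jp_js_jr(s_j)=\frac{L^2s_1^4}{4\nu^2\Sigma}\le1 .$$
This is (b). It also shows that $p_j\le1$, because $s_jr(s_j)\ge1$. By (7) and $\nu R\le\sigma$,
$$\sum_j\frac{\|\nabla\phi_j(x)\|^2}{p_j}\le\frac{\nu^2}4\|x-x^*\|^2\le\frac{\sigma^2+\nu^2\|x\|^2}2,$$
which gives (a).

In both cases $\sum_j\beta_js_j^2=Ls_1^2/4$. So every $\beta_j\le L$, and $\phi\in\mathcal F_{R,L,0}$ by (7). By (8), condition (c) holds with
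$$\Delta=2^{-16}LR^2s_1^2/t^2\ge2^{-19}\mathcal Q(t).$$

**(Step 3: the nonquadratic chain.)** Suppose that
$$\frac{\delta R^2s^2}{t^2}\ge\frac{\sigma R}{\sqrt{t\,r(s)}}\tag{9}$$
for some $s\in[\tau_1,t]$. Now let $h_*$ be the smallest such $s$, which exists because $r$ is right-continuous. Then $\mathcal G(t)\le2\delta R^2h_*^2/t^2$. Put $h:=h_*/2$. Either $r(h)=0$ or (9) fails at $h$, and in both cases
$$\delta^2R^2h^4r(h)\le\sigma^2t^3.\tag{10}$$

Let $d:=\lfloor3t/h\rfloor+1\le4t/h$, $l:=\delta R/(2d^{3/2})$ and $x_i^*:=(2d-i)l/\delta$. Give coordinate $i$ the depth $i$. We use the single component
$$\phi(x):=\max_{v\ge0,\ \sum_iv_i\le l}\Big\{\langle v,x^*-x\rangle-\frac{\|v\|^2}{2\delta}\Big\}.$$
It is convex, $\delta$-smooth and nonnegative. Also $\phi(x^*)=0$ and $\|x^*\|\le R$. So $\phi\in\mathcal F_{R,L,\delta}$, with $\mathbf A=0$.

The gradient is $-v$, where the maximizer has the form $v_i=\delta(x_i^*-x_i-\vartheta)_+$ for some $\vartheta\ge0$. Suppose that $x=\Pi_qx$ and $v_i>0$ for some $i\ge q+2$. Then $v_{q+1}>\delta(x^*_{q+1}-x_i^*)\ge l$, which is impossible. Hence $\phi$ has reach $1$.

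Take $p:=\min\{1,2l^2/\sigma^2\}$. Condition (a) follows from $\|\nabla\phi\|\le l$. Condition (b) follows from (10) and $d\ge3t/h$. If $x_d=0$, the choice $v=le_d$ gives
$$\phi(x)\ge\frac{dl^2}{2\delta}=\frac{\delta R^2}{8d^2}\ge2^{-10}\mathcal G(t),$$
which is (c).

**(Step 4: the statistical term.)** If (9) fails for every $s$, then $\mathcal G(t)\le2\sigma R/\sqrt{t\,r(t)}$. Take $h:=t$, a single coordinate of depth $4$, and
$$\beta:=\min\Big\{L,\frac{\sigma}{R\sqrt{8t\,r(t)}}\Big\},\qquad\phi_0(x):=\frac\beta2(x^2+R^2),\qquad\phi_1(x):=-\beta Rx .$$
The reaches are $0$ and $4$. Let $p_0:=1$ and $p_1:=2\beta^2R^2/\sigma^2\le1/(4t\,r(t))\le1$. Condition (a) holds, and so does (b), since $r(4t)=r(t)$. Condition (c) holds with $\Delta=\beta R^2/2\ge\min\{LR^2,\mathcal G(t)\}/12$. ∎

### A.3 Proof of Lemma A.1

**(Step 1: function and oracle.)** Let $\mathbf U\in\mathbb R^{D\times d}$ be a uniformly random matrix with orthonormal columns. We will let $D\to\infty$, keeping everything else fixed. Define
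$$f(x):=\phi(\mathbf U^\top x)+\tfrac L2\|x-\mathbf U\mathbf U^\top x\|^2 .$$
Then $f\in\mathcal F_{R,L,\delta}$ and $f^*=0$. For independent $\xi_j\sim{\rm Bernoulli}(p_j)$, put
$$g_\xi(y):=\sum_j\frac{\xi_j}{p_j}\nabla\phi_j(y)-Ly .$$
The oracle returns
$$Lx+\mathbf Ug_\xi(\mathbf U^\top x)+\sqrt{\frac{\sigma^2+\nu^2\|x\|^2}{2D}}\;\zeta,\qquad\zeta\sim\mathcal N(0,\mathbf I_D).\tag{11}$$
By (a), it belongs to $\mathcal O_{\sigma,\nu}$.

Number the answers collected by time $t$ in their order of collection. There are at most $\bar n:=\sum_i\lfloor t/\tau_i\rfloor$ of them, and we pad the list to this length with empty answers.

Answer $k$ has a worker $i_k$, a query $x_k$, a collection time $t_k$ and masks $\xi_{k,j}$. Let $\pi(k)<k$ be the number of answers that had been collected when $x_k$ was sent. With $t_0:=0$, we have $t_k\ge t_{\pi(k)}+\tau_{i_k}$. Let $\mathcal H_k$ consist of the seed and the first $k$ answers and masks. Define $q_0:=0$ and
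$$q_k:=\max\Big\{q_{k-1},\ q_{\pi(k)}+\max_j\xi_{k,j}m_j\Big\},$$
with $q_k:=q_{k-1}$ for an empty answer.

**(Step 2: the depth grows slowly.)** We claim that
$$q_k\le\frac{t_k}h+\sum_{k'\le k}\sum_j m_j\,\xi_{k',j}\,\mathbb 1[\tau_{i_{k'}}\le m_jh].$$
This follows by induction on $k$. An increment $m_j$ at answer $k$ either appears in the sum or satisfies $m_j<\tau_{i_k}/h\le(t_k-t_{\pi(k)})/h$.

The workers with $\tau_i\le m_jh$ deliver at most $t\,r(m_jh)$ answers. The masks of an answer are independent of the earlier history, which determines the worker. By (b), the expectation of the double sum over all answers is therefore at most $\sum_jm_jp_j\,t\,r(m_jh)\le t/h$. Markov's inequality gives
$$\mathbb P(q_{\bar n}\le3t/h)\ge1/2.\tag{12}$$

**(Step 3: a reference process.)** Let $\mathbb P_0$ be the law of the process in which answer $k$ uses $g_\xi(\Pi_{q_{\pi(k)}}\mathbf U^\top x_k)$ in place of $g_\xi(\mathbf U^\top x_k)$ in (11). By the definition of reach, this vector is supported on depths at most $q_k$.

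So under $\mathbb P_0$, the likelihood of $\mathcal H_k$ depends on $\mathbf U$ only through its columns of depth at most $q_k$. Given $\mathcal H_k$ and these columns, the remaining columns are uniformly distributed in the orthogonal complement. Let $x$ be determined by $\mathcal H_k$, and let $x_\perp$ be its component in that complement. With the convention $0/0=0$,
$$\mathbb E_0\frac{\|(\mathbf I-\Pi_{q_k})\mathbf U^\top x\|^2}{\|x_\perp\|^2}\le\frac d{D-d}.\tag{13}$$

**(Step 4: contiguity.)** We prove the following by induction on $k$. If $B_D$ are events determined by $(\mathbf U,\mathcal H_k)$ and $\mathbb P_0(B_D)\to0$, then $\mathbb P(B_D)\to0$. For $k=0$ the two laws agree.

Condition on $(\mathbf U,\mathcal H_{k-1})$ and on the masks of answer $k$. Under both laws, this answer is Gaussian with the same covariance. The maps $g_\xi$ are Lipschitz and $\nu>0$. So the squared Mahalanobis distance between the two means is at most
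$$\Lambda_k:=C_\phi\,D\,\frac{\|(\mathbf I-\Pi_{q_{\pi(k)}})\mathbf U^\top x_k\|^2}{\|x_k\|^2},$$
where $C_\phi$ does not depend on $D$.

A worker starts at most one query between consecutive answers. Hence $x_k$ is one of at most $n$ points determined by $\mathcal H_{\pi(k)}$. Summing (13) over these points and over the at most $\bar n$ values of $\pi(k)$ shows that $\mathbb E_0\Lambda_k$ stays bounded as $D\to\infty$.

The conditional likelihood ratio of answer $k$ has second moment at most $e^{\Lambda_k}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(B_D\mid\mathbf U,\mathcal H_{k-1})\le\min\Big\{1,\ \big(e^{\Lambda_k}\,\mathbb P_0(B_D\mid\mathbf U,\mathcal H_{k-1})\big)^{1/2}\Big\}.$$
The right-hand side tends to zero in $\mathbb P_0$-probability. By the induction hypothesis, it also does so in $\mathbb P$-probability. Taking expectations completes the induction.

**(Step 5: the output.)** Put
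$$y:=\Pi_{q_{\bar n}}\mathbf U^\top\widehat x,\qquad e:=\mathbf U^\top\widehat x-y,\qquad o:=\widehat x-\mathbf U\mathbf U^\top\widehat x .$$
We have $\|\widehat x_\perp\|^2=\|e\|^2+\|o\|^2$, so (13) gives $\mathbb P_0(\|e\|>\|o\|)\le2d/(D-d)$. By Step 4, $\mathbb P(\|e\|>\|o\|)\to0$. Together with (12) and (c), this shows that for large $D$, with probability at least $2/5$, both $\|e\|\le\|o\|$ and $\phi(y)\ge\Delta$.

Since $\phi$ is nonnegative and $L$-smooth, $\|\nabla\phi\|^2\le2L\phi$. On the event above, it follows that
$$\Delta\le\phi(y)\le2\phi(y+e)+L\|e\|^2\le2f(\widehat x).$$
Hence $\mathbb Ef(\widehat x)\ge\Delta/5$ on average over $\mathbf U$, and therefore for some fixed $\mathbf U$. ∎

## B Proofs for the Method

### B.1 Proof of Theorem 5.1

The running time is $16Nh\le\theta$.

**(Step 1: consequences of (6).)** Put $s_j:=\ell_{j+1}h$ for $0\le j\le J$. This number has the form $2^k\theta_0$ and lies in $[\theta_j,\theta_{j+1})$, so $r(s_j)<2r(\theta_j)$. The intervals $[s_j/2,s_j]$ have disjoint interiors and lie in $[h,\theta]$. The integral of $s^2/r(s)$ over the $j$th interval is at least $\frac7{24}s_j^3/r(s_j)$. By (4),
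$$\Gamma\le\frac{8\nu^2}{h^4}\sum_j\frac{s_j^3}{r(s_j)}\le\frac{28\,\nu^2V(h,\theta)}{h^4}.$$
Since $N>\theta/(32h)$, condition (6) gives
$$\gamma\|\mathbf M\|\le C/C',\qquad\gamma\sqrt\Gamma\le C/C',\qquad\delta/\lambda\le1/C'.\tag{14}$$
In Steps 1–4 the constants $C$ do not depend on $C'$. We take $C'$ large enough that $\gamma\|\mathbf M\|\le1/2$.

**(Step 2: the filters.)** Let $\rho:=1-1/N$, and let $\oint$ denote the average over the circle $|z|=\rho$. On this circle,
$$|w|\ge\operatorname{Re}w\ge1/N,\qquad|1-w^2|\le3,\qquad\oint|w|^{-2}=\frac1{1-\rho^2}\le N .$$
Because $\operatorname{Re}w>0$, the numbers $|E_j|\le1$ decrease in $j$ and the numbers $|D_j|\le1$ increase in $j$. Moreover,
$$|D_{j+1}|\le\ell_{j+1}|w|,\qquad |F_j|\le\min\{1,\ (\ell_j|w|)^{-1},\ \ell_{j+1}|w|\}.$$

The numbers $\ell_1,\dots,\ell_{J+1}$ are distinct powers of two. So in $\sum_j|F_j|^2$, the terms with $\ell_j|w|\ge1$ add up to at most $4/3$, and so do the terms with $\ell_{j+1}|w|\le1$. At most one other term remains.

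Next, for $j\le J$,
$$|1-z^{2\ell_j}E_j|\le|D_j|+2\ell_j|w||E_j|=3|D_j|.$$
Hence $|H_j|\le27|D_j|^3$. Expanding the cube gives $|1-H_j|\le7|E_j|$. Both bounds also hold for $j=J+1$. We apply them to the identity
$$H_{j+1}-H_j=(1-H_j)H_{j+1}-(1-H_{j+1})H_j .$$
Altogether,
$$\sum_j|F_j|^2\le4,\qquad|C_j|\le378\,|D_{j+1}|^2,\qquad\sum_j\ell_{j+1}\le2N.\tag{15}$$

**(Step 3: the key estimate.)** For an eigenvalue $a$ of $\mathbf M$, define
$$Z_a:=mw+\gamma a\Big(\frac1w-w\Big)=(1-\gamma a)w+\frac{\gamma a}w+\sum_{j<J}\eta_j\,wE_{j+1}.$$
In the open unit disk, every term has nonnegative real part and the first has positive real part. So $1/Z_a$ is analytic there. At $z=0$ we have $Z_a=m\ge1$. The mean value property gives
$$\oint\frac{\operatorname{Re}Z_a}{|Z_a|^2}=\operatorname{Re}\oint\frac1{Z_a}\le1 .$$
For $j<J$,
$$\operatorname{Re}(wE_{j+1})=(\operatorname{Re}w+\ell_{j+1}|w|^2)|E_{j+1}|^2\ge|D_{j+1}|^2/\ell_{j+1}.$$
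On the circle we also have $\operatorname{Re}Z_a\ge1/(2N)$, which covers the case $j=J$ below. Therefore, uniformly in $a$,
$$\oint\frac1{|Z_a|^2}\le2N,\qquad\oint\frac{|D_{j+1}|^2}{|Z_a|^2}\le\frac{2\ell_{j+1}}{\eta_j}\quad(0\le j\le J).\tag{16}$$

**(Step 4: the iterates are bounded.)** Write the answer to $y_{j,k}$ as $\mathbf My_{j,k}+b_{j,k}+\xi_{j,k}$, where $b_{j,k}$ is the bias and $\xi_{j,k}$ is the centered noise. By (3),
$$\|b_{j,k}\|\le\delta\|y_{j,k}\|,\qquad\mathbb E\|\xi_{j,k}\|^2\le\frac{\nu^2}{S_j}\mathbb E\|y_{j,k}\|^2 .$$
The input $y_{j,k}$ depends only on samples drawn for inputs of earlier steps. So the $\xi_{j,k}$, ordered by $k$ and then by $j$, are martingale differences.

For the analysis, continue (5) forever with $b_{j,k}=\xi_{j,k}=0$ for $k\ge4N$. This does not change $\bar x$. Let $B_j$ and $\Xi_j$ be the series of the biases and the noises. For a random series, define
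$$\|X\|_*^2:=\mathbb E\oint\|X\|^2=\sum_k\rho^{2k}\,\mathbb E\|x_k\|^2 .$$

Put $x_\star:=\mathbf M^{-1}b$, and let $\mathbf Z$ be $Z_a$ with $\mathbf M$ in place of $a$. Since $\sum_jC_jF_j=1$, equation (5) is equivalent to
$$X=\frac{x_\star}w-m\mathbf Z^{-1}x_\star-\sum_j\mathbf T_j(B_j+\Xi_j),\qquad\mathbf T_j:=\frac{\gamma(1-w^2)C_j}{w}\mathbf Z^{-1}.\tag{17}$$
Each $x_k$ has a finite second moment, by induction on $k$. The series $B_j$ and $\Xi_j$ are polynomials. So (17) shows that $\|X\|_*<\infty$. We now bound its terms in an eigenbasis of $\mathbf M$.

*Deterministic part.* By $|m|\le2$ and (16), the first two terms have norm at most $4\sqrt N\|x_\star\|$.

*Bias.* By (15) and $|Z_a|\ge1/(2N)$, we have $\|\mathbf T_j\|\le C\gamma N\ell_{j+1}$ on the circle. Also $\|B_j\|_*\le\delta\|X\|_*$. Hence
$$\Big\|\sum_j\mathbf T_jB_j\Big\|_*\le C\gamma N^2\delta\|X\|_*=C\frac\delta\lambda\|X\|_* .$$

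*Noise.* By (15) and (16), each eigenvalue $T_{j,a}$ of $\mathbf T_j$ satisfies
$$\oint|T_{j,a}|^2\le C\gamma^2\ell_{j+1}^2\oint\frac{|D_{j+1}|^2}{|Z_a|^2}\le\frac{C\gamma^2\ell_{j+1}^3}{\eta_j}=\frac{C\gamma^2\Gamma S_j}{\nu^2}.$$
Cross terms between different $\xi_{j,k}$ have zero expectation. Therefore
$$\Big\|\sum_j\mathbf T_j\Xi_j\Big\|_*^2\le\sum_j\frac{C\gamma^2\Gamma S_j}{\nu^2}\|\Xi_j\|_*^2\le C\gamma^2\Gamma\sum_j\|F_jX\|_*^2\le4C\gamma^2\Gamma\|X\|_*^2 .$$

By (14), for large $C'$ the bias and the noise together contribute at most $\frac12\|X\|_*$. Thus
$$\|X\|_*\le8\sqrt N\,\|x_\star\|.\tag{18}$$

**(Step 5: the residual.)** The polynomial $\Phi$ has degree $4N-4$, and its coefficients sum to one. The coefficients of $(1-w^2)/w$ equal one from index $2$ on. So $[z^{4N}]\,\Phi(1-w^2)/w=1$, and (5) gives
$$b-\mathbf M\bar x=[z^{4N}]\Big(\frac{\Phi mw^2}\gamma X+\sum_jP_j(B_j+\Xi_j)\Big),\qquad P_j:=\Phi(1-w^2)C_j .$$
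From $|\Phi|\le16(N|w|)^{-4}$ and (15),
$$\Big|\frac{\Phi mw^2}\gamma\Big|\le\frac{C\lambda}{N^2|w|^2},\qquad|P_j|\le\frac{C\ell_{j+1}^2}{N^4|w|^2}.$$
Also $\rho^{-4N}\le256$ and $\oint|w|^{-4}\le N^3$. By Cauchy's formula and the Cauchy–Schwarz inequality, the terms containing $X$ and $B_j$ have root mean square at most $C(\lambda+\delta)\|X\|_*/\sqrt N$.

For the noise, Cauchy's formula gives $|[z^i]P_j|\le C\rho^{-i}\ell_{j+1}^2/N^3$. By orthogonality, the second moment of the noise term is at most
$$C\sum_j\frac{\ell_{j+1}^4}{N^6}\cdot\frac{\nu^2}{S_j}\|X\|_*^2\le\frac{C\,\Gamma}{N^5}\|X\|_*^2=C\gamma^2\Gamma\,\frac{\lambda^2\|X\|_*^2}N .$$
Now (14) and (18) give $\mathbb E\|\mathbf M\bar x-b\|^2\le C''\lambda^2\|x_\star\|^2$. ∎

### B.2 Proof of Theorem 5.2

If $\mathcal E(t)=LR^2$, the claim follows from $f(0)-f^*\le LR^2/2$. Otherwise, each of the three parts of an iteration takes at most $\theta$ seconds, so the total time is at most $3t$.

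**(Step 1: accuracy of the linear solves.)** Set
$$\bar C:=9\sqrt{C''},\qquad c_0:=\min\{1/32,\ (2C'\bar C)^{-1/2}\},\qquad C_\star:=8/c_0^2 .$$
If $h>c_0\theta$, we take $v^k:=-g^k/\mu$. Otherwise we run Method 1 with $\lambda:=\mu/\bar C$. We claim that in both cases
$$\mathbb E\|\mathbf Mv^k+g^k\|^2\le\frac{\mu^2}{64}\mathbb E\|v^k\|^2.\tag{19}$$

In the first case $\mu\ge8L$ and the residual is $\mathbf Av^k$, so (19) holds.

In the second case (6) holds, because $C_\star\ge2C'\bar C$, $h^2/\theta^2\le1/(2C'\bar C)$ and $V(h,\theta)\le V(h,t)$. Let $e^k:=\mathbf Mv^k+g^k$. Theorem 5.1, applied conditionally on the past, gives
$$(\mathbb E\|e^k\|^2)^{1/2}\le\frac\mu9\big(\mathbb E\|\mathbf M^{-1}g^k\|^2\big)^{1/2}.$$
Since $\mu\|\mathbf M^{-1}g^k\|\le\mu\|v^k\|+\|e^k\|$, we obtain (19). These estimates also show, by induction on $k$, that all iterates have finite second moments.

**(Step 2: one iteration.)** Put $\zeta^k:=g^k-\nabla f(y^k)$ and $\widetilde\zeta^k:=\widetilde g^k-\nabla f(x^k)$. Then
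$$\nabla f(x^k)+\mu v^k=\big(\nabla f(x^k)-\nabla f(y^k)-\mathbf Av^k\big)+(\mathbf Mv^k+g^k)-\zeta^k .$$
By $\delta\le\mu/8$ and (19),
$$\mathbb E\|\nabla f(x^k)+\mu v^k\|^2\le\frac{\mu^2}2\mathbb E\|v^k\|^2+3\,\mathbb E\|\zeta^k\|^2.\tag{20}$$

Define $\mathcal L_k:=\mathbb E\big[A_k(f(x^k)-f^*)+\frac12\|u^k-x^*\|^2\big]$. Convexity gives
$$A_kf(x^k)-A_{k-1}f(x^{k-1})-a_kf^*\le\langle\nabla f(x^k),\,A_kv^k+a_k(u^{k-1}-x^*)\rangle .$$
The projection is nonexpansive, so
$$\tfrac12\|u^k-x^*\|^2\le\tfrac12\|u^{k-1}-x^*\|^2-a_k\langle\widetilde g^k,u^{k-1}-x^*\rangle+\tfrac12a_k^2\|\widetilde g^k\|^2 .$$
We add these inequalities and take expectations. Using $a_k^2\le A_k/\mu$ and then (20),
$$\begin{aligned}\mathcal L_k-\mathcal L_{k-1}&\le\frac{A_k}{2\mu}\mathbb E\Big[\|\nabla f(x^k)+\mu v^k\|^2-\mu^2\|v^k\|^2+\|\widetilde\zeta^k\|^2\Big]\\&\le\frac{A_k}{2\mu}\mathbb E\big[3\|\zeta^k\|^2+\|\widetilde\zeta^k\|^2\big]-\frac{\mu A_k}4\mathbb E\|v^k\|^2 .\end{aligned}\tag{21}$$

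**(Step 3: summation.)** Let $\mathcal D:=\sum_{k\le\bar K}A_k\mathbb E\|v^k\|^2$. Unrolling the iteration gives
$$A_kx^k=\sum_{i\le k}(a_iu^{i-1}+A_iv^i).$$
The same formula without the term $A_kv^k$ gives $A_ky^k$. By the Cauchy–Schwarz inequality, both $\mathbb E\|x^k\|^2$ and $\mathbb E\|y^k\|^2$ are at most $2R^2+2k\mathcal D/A_k$. Since $\nu\le\sigma/R$,
$$\max\{\mathbb E\|\zeta^k\|^2,\ \mathbb E\|\widetilde\zeta^k\|^2\}\le\frac{\sigma^2}S\Big(3+\frac{2k\mathcal D}{A_kR^2}\Big).$$
Summing (21) over $k$ gives
$$\mathcal L_{\bar K}\le\frac{R^2}2+\frac{6\sigma^2\bar KA_{\bar K}}{S\mu}+\Big(\frac{4\sigma^2\bar K^2}{S\mu R^2}-\frac\mu4\Big)\mathcal D .$$

The choice of $\mu$ ensures $\sigma^2/S\le\mu^2R^2/(16\bar K^3)$, so the last term is nonpositive. Dividing by $A_{\bar K}\ge\bar K^2/(4\mu)$, we get
$$\mathbb Ef(x^{\bar K})-f^*\le3\mu R^2/\bar K^2 .$$
Finally, $\bar K\ge t/(2\theta)$ and $S\ge\theta r(\theta)/2$. Substituting $\mu$, the right-hand side is at most
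$$C\Big(\mathcal Q(t)+\frac{\delta R^2\theta^2}{t^2}+\frac{\sigma R}{\sqrt{t\,r(\theta)}}\Big)=C\big(\mathcal Q(t)+\mathcal G(t)\big).$$
∎

## C Proof of Theorem 5.3

**(Step 1: decay in time.)** Suppose that $\mathcal Q(t)\le LR^2/4$. Then the minimizer $h$ in $\mathcal Q(t)$ satisfies $h\le t/2$, so
$$V(h,t)\ge\tfrac7{24}\,t^3/r(t).\tag{22}$$
For $a\ge1$, it follows that $V(h,at)\le V(h,t)+(a^3-1)t^3/(3r(t))\le\frac87a^3V(h,t)$. Hence
$$\mathcal Q(at)\le2a^{-1/2}\mathcal Q(t),\qquad\mathcal G(at)\le a^{-1/2}\mathcal G(t).\tag{23}$$
The second inequality follows directly from the definition and holds for every $t\ge\tau_1$.

**(Step 2: from error to time.)** Let $r_m:=\sum_{i\le m}1/\tau_i$ and
$$t_{\mathcal Q}:=T_{\rm quad}(K,\nu^2R^4/\varepsilon^2),\qquad t_{\mathcal G}:=\min_{m\in[n]}\max\{\tau_mK_\delta,\ W/r_m\}.$$
From the definitions, $\mathcal Q(t_{\mathcal Q})\le2\varepsilon$, and $\mathcal Q(t)\le\varepsilon$ implies $t\ge t_{\mathcal Q}$. The same two statements hold for $\mathcal G$ and $t_{\mathcal G}$. For $c'\le1/8$, (23) and Theorem 5.2 give $\mathfrak m_{\rm time}\le C\max\{t_{\mathcal Q},t_{\mathcal G}\}$.

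Conversely, let $c\le1$ be the constant of Theorem 4.1, and let $c'\le c/4$. Suppose that some algorithm guarantees error $\varepsilon$ at time $t$. Since $\mathcal E(\tau_1)=LR^2$, Theorem 4.1 forces $t>\tau_1$. It then gives $\mathcal Q(t)+\mathcal G(t)\le\varepsilon/c\le LR^2/4$. By (23), both $\mathcal Q$ and $\mathcal G$ are at most $\varepsilon$ at time $4t/c^2$. So $4t/c^2\ge\max\{t_{\mathcal Q},t_{\mathcal G}\}$.

**(Step 3: comparison with (1).)** Since $m/r_m\le\tau_m$, we have $T_{\rm Ren}(K_\delta,W)\le2t_{\mathcal G}$.

For the reverse bound, let $T_m:=(mK_\delta+W)/r_m$. For $m>1$, this is a weighted average of $T_{m-1}$ and $\tau_mK_\delta$. So the smallest minimizer $m$ satisfies $\tau_mK_\delta\le T_m$, and this is also true if that minimizer is $m=1$. Hence $t_{\mathcal G}\le T_{\rm Ren}(K_\delta,W)$, which proves the first claim.

Finally, let $\delta=0$ and $\nu=\sigma/R$. Whenever $\mathcal Q(t)\le LR^2/4$, (22) gives $\mathcal G(t)=\sigma R/\sqrt{t\,r(t)}\le2\mathcal Q(t)$. By (23), $t_{\mathcal G}\le16\,t_{\mathcal Q}$, which proves the second claim. ∎
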